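# Nested split disjunctions and flags of lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash, Dobbs, Günlük, Nowicki and Świrszcz proved that every facet of a rational mixed-integer set with $n$ integer variables is a multi-branch split cut. Their proof branches on hyperplanes and gives a nested disjunction. Even with the optimal flatness constant, it bounds the number of terms only by $n^{(1+o(1))n}$. We lower this to $n^{(1/(2e)+o(1))n}$ for every rational valid inequality. For disjunctions obtained by branching on hyperplanes, we also show that the worst-case number of terms equals a lattice constant $F(n)$, up to a factor $(\log n)^{O(n)}$. Its exponent lies between $(2-\sqrt2)/4\approx0.146$ and $1/(2e)\approx0.184$.

## 1. Outline

A valid inequality removes a convex region with no mixed-integer points from the LP relaxation. A family of split sets proves the inequality if it covers that region. Two numbers measure such a proof: the number $t$ of split sets, and the number of terms of the disjunction. Each term is one linear program to check. An unstructured family can have about $t^n$ nonempty terms, so a bound on $t$ alone controls the second number poorly.

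Earlier work gives the following.

- Dash et al. [6] obtain $t\le\prod_{k=1}^n(2+\lceil f(k)\rceil)$, where $f$ is the flatness constant. They use Lenstra's tree [11], so the same product bounds the number of terms up to a constant factor. Since $k\le f(k)\le2k$ [20], it equals $n^{(1+o(1))n}$.
- Reis and Rothvoss [15] and Luo [12] obtain search trees with $(\log n)^{O(n)}$ and $2^{O(n)}$ nodes. Their nodes list the integer points of a projection in one step. These counts do not include the terms needed to prove with splits that a list is complete.
- For Euclidean balls, Hanrot and Stehlé [8] bound Kannan's enumeration [10] by $n^{n/(2e)+o(n)}$ for shortest vectors and by $n^{n/2+o(n)}$ for closest vectors. The exponent $1/(2e)$ comes from their analysis.

We prove three results.

- Every rational valid inequality of a rational mixed-integer set follows from a nested disjunction with $n^{n/(2e)}(\log n)^{O(n)}$ terms (Theorem 1). This is less than the fifth root of the product above for large $n$.
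- For trees that branch on hyperplanes, the worst-case size is $F(n)$ up to a factor $(\log n)^{O(n)}$ (Theorems 1 and 2).
- $F(n)\ge 2^{-O(n)}n^{(2-\sqrt2)n/4}$ (Theorem 3).

The improvement concerns the number of terms. The disjunction of Theorem 1 uses only $(\log n)^{O(n)}$ distinct split sets, but we claim no record for that count alone. The lower bound is not claimed for arbitrary binary trees of splits.

Throughout, $C,C_0,C_1$ are absolute constants, and $C$ may change between statements.

## 2. Introduction

Let
$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^l: Ax+Gy\ge b\}$$
have rational data, and let $P^{LP}$ be its relaxation. For a rational inequality $c^Tx+g^Ty\ge c_0$ valid for $P$, put
$$V=\{(x,y)\in P^{LP}: c^Tx+g^Ty<c_0\}.$$
The projection $V^x$ onto the integer variables is convex and contains no integer point. We assume that it is nonempty.

A *split set* is $S(\pi,\gamma)=\{x:\gamma<\pi^Tx<\gamma+1\}$ with $\pi,\gamma$ integral. The inequality is a *$t$-branch split cut* if $t$ split sets cover $V^x$.

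A **branching tree** for a nonempty convex set $K\subseteq\mathbb R^n$ is a finite rooted tree with the following data.

- Each node $v$ has an affine subspace $A_v$ that meets $K$, and a vector $\pi_v\in\mathbb Z^n$. At the root, $A_v=\mathbb R^n$.
- The children of $v$ are all the sets $A_v\cap\{\pi_v^Tx=\gamma\}$, $\gamma\in\mathbb Z$, that meet $K$.

These are the enumerative branching proofs of [5]. Deleting nodes turns a tree for $K$ into a tree for any nonempty convex subset of $K$.

**Lemma 1.** *A branching tree for $V^x$ with $N$ nodes gives a disjunction with $2N$ terms that proves the inequality. It also shows that the inequality is a $t$-branch split cut with $t\le2N-1$.*

*Proof.* Let $v$ have $s\ge0$ children. There is an integer $\gamma$ such that the children have values $\gamma,\dots,\gamma+s-1$ and $\gamma-1<\pi_v^Tx<\gamma+s$ on $V^x\cap A_v$. Assign to $v$ the two terms
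$$\{x\in A_v:\pi_v^Tx\le\gamma-1\},\qquad\{x\in A_v:\pi_v^Tx\ge\gamma+s\},$$
and the $s+1$ split sets $S(\pi_v,\gamma-1),\dots,S(\pi_v,\gamma+s-1)$.

Following the tree downward, every integer point reaches a term, and every point of $V^x$ reaches one of these split sets. No term meets $V^x$. The numbers $s+1$ sum to $2N-1$. ∎

We say that the tree *uses* the split sets in this proof. The same split set may be used at many nodes.

## 3. Flags of lattices

The determinant of a lattice is taken in its linear span, and $\det\{0\}=1$. A sublattice of $\Lambda$ is *primitive* if it contains all points of $\Lambda$ in its span. For primitive $X\subseteq\Lambda$, the quotient $\Lambda/X$ is the projection of $\Lambda$ orthogonal to $X$. Its determinant is $\det\Lambda/\det X$.

Write $X\vee Y$ for the smallest primitive sublattice containing $X$ and $Y$. We use the standard inequality
$$\det(X\vee Y)\,\det(X\cap Y)\le\det X\,\det Y.\tag{1}$$
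Only finitely many sublattices have determinant below a given bound, so all minima below are attained.

A *flag* is a chain $\{0\}=\Lambda_0\subset\dots\subset\Lambda_n=\Lambda$ of primitive sublattices with $\operatorname{rank}\Lambda_k=k$. Define
$$F(n)=\sup_{\substack{\operatorname{rank}\Lambda=n\\ \det\Lambda=1}}\ \min_{\text{flags}}\ \max_{0\le k\le n}\det\Lambda_k .$$
This resembles the trellis complexity of a lattice [7]. The function $F$ is nondecreasing: intersect a flag of $\Lambda\oplus\mathbb Z$ with $\Lambda$ and apply (1).

A flag is *greedy*, or Korkine–Zolotarev, if each $\Lambda_{k+1}/\Lambda_k$ is generated by a shortest nonzero vector of $\Lambda/\Lambda_k$. Its heights $h_k=\det\Lambda_k/\det\Lambda_{k-1}$ satisfy the classical inequality $h_{k+1}\ge(\sqrt3/2)h_k$.

**Lemma 2** (cf. [8]). *If $\det\Lambda=1$, a greedy flag has $\det\Lambda_k\le\sqrt n\,n^{n/(2e)}$ for all $k$. Hence $F(n)\le\sqrt n\,n^{n/(2e)}$.*

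*Proof.* Put $a_k=\ln\det\Lambda_k$. Minkowski's theorem in $\Lambda/\Lambda_k$ gives $a_{k+1}\le a_k+\frac12\ln n-a_k/(n-k)$. For $k\le n-2$ this reads
$$\frac{a_{k+1}}{n-k-1}\le\frac{a_k}{n-k}+\frac{\ln n}{2(n-k-1)}.$$
Summing, with $m=n-k\ge1$,
$$a_k\le\frac{\ln n}2\,m\sum_{j=m}^{n-1}\frac1j\le\frac{\ln n}2\Big(1+m\ln\frac nm\Big)\le\frac{\ln n}2\Big(1+\frac ne\Big).$$
Also $a_n=0$. ∎

We need two known theorems. For a convex body $K$, let $\mu(K)$ be the least $s$ with $sK+\mathbb Z^n=\mathbb R^n$.

**Subspace flatness** [15, 20]. *There is a nondecreasing sequence $1\le\kappa_n=O(\log2n)$ with the following property. For every convex body $K\subset\mathbb R^n$ there are $d\ge1$ and a linear map $\varphi:\mathbb R^n\to\mathbb R^d$ with $\varphi(\mathbb Z^n)=\mathbb Z^d$ and*
$$\mu(K)^d\operatorname{vol}_d(\varphi K)\le\kappa_n^d .$$

This order is from Wang and Xue [20]. The earlier bound $O(\log^32n)$ of [15] would change only the powers of the logarithm below.

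**Milman's theorem** [13]. *Every convex body in $\mathbb R^d$ is covered by at most $C_0^d$ translates of some ellipsoid of the same volume.*

Such coverings were used for lattice enumeration in [4].

## 4. Bounded case

Subspace flatness supplies a projection of small volume. The next lemma lists its integer points by branching on hyperplanes. For a basis $\pi_1,\dots,\pi_d$ of $\mathbb Z^d$, let $Q_j$ be the image of $Q$ under $x\mapsto(\pi_1^Tx,\dots,\pi_j^Tx)$.

**Lemma 3.** *Let $Q\subset\mathbb R^d$ be a convex body with $Q+\mathbb Z^d=\mathbb R^d$ and $\operatorname{vol}Q\le\kappa^d$. Then $|Q\cap\mathbb Z^d|\le(2\kappa)^d$, and:*

*(a) some basis has $|Q_j\cap\mathbb Z^j|\le(C\kappa)^dF(d)$ for all $j$;*

*(b) some basis has $|Q_j\cap\mathbb Z^j|\le(C\kappa)^dd^{d/(2e)}$ for all $j$, and each $\pi_j^Tx$ varies by at most $(C\kappa)^d$ on $Q$.*

*Proof.* For every basis, $Q_j+\mathbb Z^j=\mathbb R^j$. So $Q_j$ contains a measurable fundamental domain. Its translates by the points of $Q_j\cap\mathbb Z^j$ are disjoint and lie in $2Q_j$. Therefore
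$$\operatorname{vol}Q_j\ge1,\qquad|Q_j\cap\mathbb Z^j|\le2^j\operatorname{vol}Q_j.\tag{2}$$
In particular $\kappa\ge1$, and the first claim follows.

Let $E$ be Milman's ellipsoid for $Q$. Apply a linear map of determinant one that turns $E$ into a ball. It takes $\mathbb Z^d$ to a lattice $\Lambda$ of determinant one. A ball of radius $\sqrt d/2$ contains a unit cube, so the radius of $E$ satisfies $r\le\kappa\sqrt d/2$.

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. From $\int_{\mathbb R^j}e^{-\pi|x|^2}dx=1$ we get $\omega_js^j\le e^{\pi s^2}$ for all $s>0$. Hence $\omega_jr^j\le\kappa^je^{\pi d/4}$.

Given a flag of $\Lambda$, choose a basis $\pi_1,\dots,\pi_d$ of the dual lattice whose first $j$ members vanish on $\Lambda_{d-j}$, for each $j$. These $j$ forms are coordinates on $\Lambda/\Lambda_{d-j}$, which has determinant $1/\det\Lambda_{d-j}$. They therefore map $E$ to a set of volume $\omega_jr^j\det\Lambda_{d-j}$. By the covering,
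$$\operatorname{vol}Q_j\le(C_1\kappa)^d\det\Lambda_{d-j},\qquad C_1=C_0e^{\pi/4}.\tag{3}$$
An optimal flag gives (a), by (2) and (3). A greedy flag gives the first part of (b), by Lemma 2.

For the second part, take $j=d-1$ in (2) and (3). This gives $h_1\ge(C_1\kappa)^{-d}$, which also holds trivially if $d=1$. Since the flag is greedy, all its heights are at least $(2C_1\kappa)^{-d}$.

The Gram–Schmidt lengths of $\pi_1,\dots,\pi_d$ are $1/h_d,\dots,1/h_1$. Subtracting integer multiples of earlier basis vectors, we may assume $|\pi_j|\le d(2C_1\kappa)^d$. More precisely, the bound in (3) for $j=d-1$ contains only $\kappa^{d-1}$, so
$$|\pi_j|\le d(2C_1)^d\kappa^{d-1}.$$
The range of $\pi_j$ on $Q$ is covered by $C_0^d$ intervals of length $2r|\pi_j|$. Its length is thus at most $(C\kappa)^d$. ∎

**Lemma 4.** *Let $K\subset\mathbb R^n$ be nonempty, open, bounded and convex, with no integer point. Put $\kappa=\kappa_n$. Then $K$ has*

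*(a) a branching tree with at most $n(C\kappa)^nF(n)$ nodes;*

*(b) a branching tree with at most $n(C\kappa)^nn^{n/(2e)}$ nodes that uses at most $3n(C\kappa)^n$ distinct split sets.*

*Proof.* We use induction on $n$, with $C\ge2$ as in Lemma 3.

We have $\mu=\mu(\overline K)\ge1$. Otherwise $K$ would contain a translate of $\mu\overline K$, and hence an integer point. Dilate $\overline K$ by the factor $\mu$ about a point of $K$, and let $Q$ be the image under the map $\varphi$ given by subspace flatness. Then $\varphi K\subseteq Q$, and $Q$ satisfies the hypotheses of Lemma 3.

Branch successively on $\pi_1^T\varphi(x),\dots,\pi_d^T\varphi(x)$.

- Distinct nodes at depth $j$ give distinct points of $Q_j\cap\mathbb Z^j$. With the basis of Lemma 3(a), there are at most $d(C\kappa)^dF(d)$ nodes at depths less than $d$.
- There are at most $(2\kappa)^d$ nodes at depth $d$. If $d=n$ there are none, because they would be integer points of $K$.
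- If $d<n$, the subspace at each node of depth $d$ contains a translate of a primitive sublattice of rank $n-d$. The section of $K$ is relatively open and has no integer point, so induction applies. Integral forms on this sublattice extend to $\mathbb Z^n$.

The total number of nodes is at most
$$d(C\kappa)^dF(d)+(2\kappa)^d(n-d)(C\kappa)^{n-d}F(n-d)\le n(C\kappa)^nF(n),$$
where the second summand is zero if $d=n$.

For (b), use the basis of Lemma 3(b) and replace $F(m)$ by $m^{m/(2e)}$. All nodes of a given depth less than $d$ share one form. Together they use at most $(C\kappa)^d+2$ split sets. The same induction bounds the number of distinct split sets. ∎

## 5. Unbounded case

This reduction follows Jörg [9] and Dash et al. [6]. We include a direct proof.

**Lemma 5.** *There are $1\le d\le n$, a linear map $\psi$ with $\psi(\mathbb Z^n)=\mathbb Z^d$, and an open bounded convex set $K\subset\mathbb R^d$ without integer points, such that $\psi(V^x)\subseteq K$.*

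*Proof.* By Fourier–Motzkin elimination, $V^x$ is described by finitely many weak and strict inequalities with integer data. Replace each weak inequality $a^Tx\le\alpha$ by $a^Tx<\alpha+1$. This gives an open rational polyhedron $O\supseteq V^x$ with no integer point.

Let $R$ be the recession cone of $\overline O$, and let $L$ be its linear span. Choose an integer vector $w$ in the relative interior of $R$. Suppose that $z=o+\ell$ is integral, with $o\in O$ and $\ell\in L$. For a large integer $s$ we have $\ell+sw\in R$. Then $z+sw$ is an integer point of $O$, which is impossible.

Thus $O+L$ has no integer point, and in particular $L\ne\mathbb R^n$. Since $L$ is rational, we can choose $\psi$ with kernel $L$ and $\psi(\mathbb Z^n)=\mathbb Z^d$. Take $K=\psi(O)$. It is bounded because $\overline O$ is the sum of a polytope and $R$. ∎

## 6. Combining the two cases

**Theorem 1.** *Let $P$ be a rational mixed-integer set with $n$ integer variables and any number of continuous variables. Every rational valid inequality, and in particular every facet of $\operatorname{conv}(P)$, is proved by a nested split disjunction with at most*
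$$n^{n/(2e)}(C\log2n)^n$$
*terms, built from at most $(C\log2n)^n$ distinct split sets. It is also proved by a nested split disjunction with at most $F(n)(C\log2n)^n$ terms. Both disjunctions come from branching trees.*

*Proof.* If $V$ is empty, there is nothing to prove. Otherwise apply Lemma 4 to the set $K$ of Lemma 5. Pull the tree back by $\psi$, restrict it to $V^x$, and apply Lemma 1. Restriction introduces no new split sets. ∎

Dadush and Tiwari [5, Theorem 1.4] turn a branching tree with $N$ nodes for a compact convex set into a Chvátal–Gomory proof with $O(N)$ cuts. Applying Theorem 1 to the inequality $0\ge1$ therefore sharpens the flatness-based bound of Cook, Coullard and Turán [3].

**Corollary.** *Every rational polytope in $\mathbb R^n$ without integer points has a Chvátal–Gomory proof of infeasibility with at most $n^{n/(2e)}(C\log2n)^n$ cuts.*

# Part II

## 7. How small can the tree be?

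The proof above uses the same forms at many nodes. A general branching tree may choose a new form at each node. In the worst case, this freedom saves at most a factor $(\log n)^{O(n)}$.

**Theorem 2.** *For every $n$ there is a rational polytope in $\mathbb R^n$ without integer points for which every branching tree has at least*
$$F(n)\,(C\log2n)^{-3n}$$
*nodes. The same bound holds for $V^x$, for a facet-defining inequality of some rational set $P\subset\mathbb Z^n\times\mathbb R$ whose convex hull is a segment.*

We first record two counting estimates. Put
$$\rho_s(X)=\sum_{x\in X}e^{-\pi|x|^2/s^2},\qquad\tau=10(\log_2n+2),\qquad\beta=2e^{2\pi}\tau^2.$$
Call a lattice *sparse* if all its sublattices have determinant at least one.

**Reverse Minkowski theorem** [14]. *A sparse lattice $\Gamma$ of rank at most $n$ satisfies $\rho_{1/\tau}(\Gamma)\le3/2$.*

**Lemma 6.** *Let $1\le r\le n$, and let $B\subset\mathbb R^r$ be any closed ball of radius $\tau\sqrt{2r}$.*

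*(a) If $\Gamma\subset\mathbb R^r$ has rank $r$ and its dual is sparse, then $|B\cap\Gamma|\ge1/\det\Gamma$.*

*(b) If $\Gamma\subset\mathbb R^r$ is sparse, of any rank, then $|B\cap\Gamma|\le\beta^r$.*

*Proof.* Let $u$ be the center of $B$.

(a) For $s\ge\tau$, Poisson summation and the reverse Minkowski theorem give
$$\frac{s^r}{2\det\Gamma}\le\rho_s(\Gamma-u)\le\frac{3s^r}{2\det\Gamma}.$$
The points outside $B$ contribute to $\rho_\tau(\Gamma-u)$ at most
$$e^{-\pi r}\rho_{\sqrt2\tau}(\Gamma-u)\le\frac32\big(\sqrt2e^{-\pi}\big)^r\frac{\tau^r}{\det\Gamma}\le\frac{\tau^r}{4\det\Gamma}.$$
So the points inside contribute at least $\tau^r/(4\det\Gamma)\ge1/\det\Gamma$. Each contributes at most one.

(b) Poisson summation gives $\rho_s(\Gamma-u)\le\rho_s(\Gamma)$, and $\rho_{\lambda s}(\Gamma)\le\lambda^r\rho_s(\Gamma)$ for $\lambda\ge1$ [1]. Hence
$$e^{-2\pi r}|B\cap\Gamma|\le\rho_\tau(\Gamma)\le\tau^{2r}\rho_{1/\tau}(\Gamma)\le\tfrac32\tau^{2r}.\qquad∎$$

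## 8. A matching bound

Put $D=F(n)/2$ and $\theta=6\tau$. We may assume $D>\theta^n$, since otherwise the bound in Theorem 2 is at most one for large $C$. We use the following terms.

- A lattice is *light* if its determinant is less than $D$.
- A sublattice $N$ is *reachable* from $M$ if there is a chain of light primitive sublattices from $M$ down to $N$, with the rank dropping by one at each step. The chain may consist of $M$ alone.
- A light lattice $M$ is *settled* if $\{0\}$ is not reachable from it, and no lattice reachable from it has smaller determinant.

The next lemma adapts an uncrossing argument from the theory of pathwidth [2].

**Lemma 7.** *Let $N$ be reachable from $M$, and let $X$ be primitive with $N\subseteq X\subseteq M$. Then some lattice reachable from $M$ has determinant at most $\det X$.*

*Proof.* Let $Y$ have least determinant among the primitive sublattices between $N$ and $M$. Let $M=M_0\supset\dots\supset M_s=N$ be a light chain. Each $M_i\cap Y$ lies between $N$ and $M$, so $\det(M_i\cap Y)\ge\det Y$. By (1), $\det(M_i\vee Y)\le\det M_i$.

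After repetitions are removed, the lattices $M_i\vee Y$ form a light chain from $M$ to $Y$ with rank steps of one. ∎

*Proof of Theorem 2.*

**The lattice.** By the definition of $F(n)$, some lattice of rank $n$ and determinant one has no flag of light sublattices. This remains true after scaling by $\theta$.

Among the lattices $\Lambda'$ with $\det\Lambda'=\theta^{\operatorname{rank}\Lambda'}$ and no light flag, choose one of least rank. It is light, since $\theta^n<D$. Let $\Lambda$ have least determinant among the lattices reachable from $\Lambda'$. Then $\Lambda$ is settled, and its rank $k$ is positive. Moreover,
$$\theta^k\le\det\Lambda\le\theta^n.\tag{4}$$
Indeed, if $\det\Lambda<\theta^k$, then $k<\operatorname{rank}\Lambda'$, and scaling $\Lambda$ up contradicts the choice of $\Lambda'$.

**The convex set.** A ball of radius $\tau\sqrt{2k}$ in the span of $\Lambda$ has volume at most $(4\pi e\tau^2)^{k/2}<\theta^k$. By (4) and averaging over translates, some closed ball $K$ of this radius misses $\Lambda$. Let $u$ be its center.

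Identify $\Lambda$ with $\mathbb Z^k\times\{0\}\subseteq\mathbb Z^n$, keeping the Euclidean structure on its span. Fix a branching tree for $K$.

**Claim.** *Let $M\subseteq\Lambda$ be primitive and settled, of rank $m$. Let $H=z+\operatorname{span}M$, where $z\in\Lambda$ and*
$$\operatorname{dist}(u,H)^2\le2\tau^2(k-m).$$
*If $H\subseteq A_v$, then the subtree at $v$ has at least $D/(\beta^m\det M)$ nodes.*

We use induction on the size of the subtree. Note that $m\ge1$ and that $H$ meets $K$. If $\pi_v$ is constant on $H$, its value there is an integer. Then $H$ lies in a child of $v$, and induction applies.

Otherwise $M'=\{x\in M:\pi_v^Tx=0\}$ has rank $m-1$. Define $N$ as follows.

- If $M'$ is not light, put $N=M'$.
- If $M'$ is light, let $N$ have least determinant among the lattices reachable from $M'$. Then $N$ is reachable from $M$ and is settled.

Let $r=m-\operatorname{rank}N\ge1$. We need two facts.

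1. *The dual of $M/N$ is sparse.* Its primitive sublattices have determinants $\det X/\det M$, for primitive $X$ between $N$ and $M$. If $M'$ is not light, then $X$ is $M$ or $M'$, and $\det M'\ge D>\det M$. If $M'$ is light, Lemma 7 gives $\det X\ge\det M$, because $M$ is settled.

2. *The lattice $M'/N$ is sparse.* This is trivial if $N=M'$. Otherwise, Lemma 7 and the choice of $N$ give $\det X\ge\det N$ for every primitive $X$ between $N$ and $M'$.

Consider the subspaces $H'=z'+\operatorname{span}N$ with $z'\in z+M$. They correspond to the points of a translate of $M/N$. By Pythagoras, the first fact and Lemma 6(a), at least $\det N/\det M$ of them satisfy
$$\operatorname{dist}(u,H')^2\le2\tau^2(k-m)+2\tau^2r=2\tau^2(k-\operatorname{rank}N).$$
We count those obtained from the ball in Lemma 6(a).

Each of these subspaces meets $K$, and $\pi_v$ is a constant integer on it. So each lies in a child of $v$. Those in the same child correspond to points of one translate of $M'/N$. By the second fact and Lemma 6(b), there are at most $\beta^r$ of them. Hence at least
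$$\frac{\det N}{\beta^r\det M}$$
children contain such a subspace.

If $M'$ is not light, then $\det N\ge D$, and these children already prove the claim. If $M'$ is light, induction gives each of them a subtree with at least $D/(\beta^{m-r}\det N)$ nodes. Summing proves the claim.

**Conclusion.** Apply the claim at the root with $M=\Lambda$. By (4), the tree has at least $D/(\beta\theta)^n$ nodes, and $\beta\theta=O(\log^32n)$.

Since $K$ is compact and has no integer point, it lies in a rational polytope $Q$ with no integer point. Any tree for $Q$ restricts to a tree for $K$. This proves the first statement.

For the second, choose $z\in\mathbb Z^n$ to minimize the number of integer points in $\operatorname{conv}(Q\cup\{z\})$. Then $z$ is a vertex of this polytope and is its only integer point: replacing $z$ by another one would lower the count. Set
$$P^{LP}=\operatorname{conv}\big((Q\times\{1\})\cup\{(z,0),(z,-1)\}\big).$$
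Then $P=\{z\}\times[-1,0]$. The inequality $y\le0$ defines a facet, and $V^x\supseteq Q$. ∎

## 9. How to find a lattice whose flags are all large

Thunder [19] used a first-moment argument to bound the determinant of one sublattice from below. At a single rank, that argument gives the exponent $1/8$. Treating a whole range of ranks together gives more.

**Theorem 3.** $F(n)\ge C^{-n}n^{(2-\sqrt2)n/4}$.

Let $\sigma_m=m\omega_m$ be the area of the unit sphere in $\mathbb R^m$. For independent vectors $v_1,\dots,v_j$, let $d_j$ be the volume of the parallelepiped they span. We use two classical formulas.

- **Mean value formula** [16, 18]. Let $b<n$, and let $\Lambda\subset\mathbb R^n$ be a Haar-random lattice of determinant one. The expected number of linearly independent $b$-tuples of lattice vectors in a Borel set $\Omega\subseteq(\mathbb R^n)^b$ is $\operatorname{vol}\Omega$.
- **Volume of a fundamental domain** [17, 18]. Let $\mathcal D$ be a measurable fundamental domain for $GL_a(\mathbb Z)$ acting on independent $a$-tuples in $\mathbb R^n$. The part of $\mathcal D$ with $d_a\le s$ has volume
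$$\frac{s^n}{n}\prod_{j=1}^a\frac{\sigma_{n-j+1}}{\sigma_j}\prod_{j=2}^a\zeta(j).$$

*Proof of Theorem 3.* We may assume that $n$ is large. Put $\delta=1-1/\sqrt2$, $a=\lfloor\delta n\rfloor$ and $b=n-a$.

Suppose that a flag of $\Lambda$ has all determinants at most $D$. Choose a basis of $\Lambda_a$ in $\mathcal D$, and extend it successively to bases of $\Lambda_{a+1},\dots,\Lambda_b$. Reduce each new vector modulo the earlier ones. The resulting tuple belongs to the set $\Omega$ defined by these conditions:

- $(v_1,\dots,v_a)\in\mathcal D$;
- for $a<j\le b$, the orthogonal projection of $v_j$ onto the span of $v_1,\dots,v_{j-1}$ lies in their parallelepiped;
- $d_j\le D$ for $a\le j\le b$.

Fix $v_1,\dots,v_{j-1}$. The tangential component of $v_j$ ranges over a set of volume $d_{j-1}$, and its normal component has length $d_j/d_{j-1}$. Integration over $v_j$ therefore contributes
$$\sigma_{n-j+1}\,d_{j-1}^{-(n-j)}\,d_j^{\,n-j+1}\,\frac{\mathrm dd_j}{d_j}.$$
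The first $a$ vectors contribute a constant times $d_a^{\,n}\,\mathrm dd_a/d_a$, by the second formula.

In the product, $d_a$ and $d_b$ each have exponent $a+1$. Every intermediate $d_j$ has exponent $2$. These exponents sum to $2b$. Since $\prod_{j\ge2}\zeta(j)<3$,
$$\operatorname{vol}\Omega\le3D^{2b}\,\frac{\prod_{m=a+1}^n\sigma_m}{\prod_{m=1}^a\sigma_m}.$$

Stirling's formula gives $\ln\sigma_m=-\frac m2\ln n+O(n)$, uniformly for $1\le m\le n$. Thus
$$\ln\operatorname{vol}\Omega\le2(n-a)\ln D-\tfrac14(n^2-2a^2)\ln n+O(n^2).$$
We have
$$\frac{1-2\delta^2}{8(1-\delta)}=\frac{2-\sqrt2}{4}.$$
So $\operatorname{vol}\Omega<1$ for $D=C^{-n}n^{(2-\sqrt2)n/4}$ and $C$ large enough. By the mean value formula, some lattice has no tuple in $\Omega$. Every flag of that lattice has a member of determinant greater than $D$. ∎

Let $T(n)$ be the worst-case size of a smallest branching tree, over rational valid inequalities of rational sets with $n$ integer variables. Theorems 1–3 and Lemma 2 give
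$$\ln T(n)=\ln F(n)+O(n\log\log n),\qquad\frac{2-\sqrt2}{4}-o(1)\le\frac{\ln T(n)}{n\ln n}\le\frac1{2e}+o(1).$$
We do not determine the exact exponent. For branching trees, the remaining gap is a question about lattices alone.

## References

1. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).
2. D. Bienstock, N. Robertson, P. Seymour, R. Thomas, Quickly excluding a forest, *J. Combin. Theory B* 52 (1991).
3. W. Cook, C. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, *Discrete Appl. Math.* 18 (1987).
4. D. Dadush, C. Peikert, S. Vempala, Enumerative lattice algorithms in any norm via M-ellipsoid coverings, FOCS 2011.
5. D. Dadush, S. Tiwari, On the complexity of branching proofs, arXiv:2006.04124.
6. S. Dash, N. Dobbs, O. Günlük, T. Nowicki, G. Świrszcz, Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming, *Math. Program.* 145 (2014).
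7. G. D. Forney, Density/length profiles and trellis complexity of lattices, *IEEE Trans. Inform. Theory* 40 (1994).
8. G. Hanrot, D. Stehlé, Improved analysis of Kannan's shortest lattice vector algorithm, CRYPTO 2007.
9. M. Jörg, k-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs, preprint, 2007.
10. R. Kannan, Minkowski's convex body theorem and integer programming, *Math. Oper. Res.* 12 (1987).
11. H. W. Lenstra, Integer programming with a fixed number of variables, *Math. Oper. Res.* 8 (1983).
12. J. Luo, Integer programming in deterministic singly exponential time, arXiv:2612.22721.
13. V. Milman, A. Pajor, Entropy and asymptotic geometry of non-symmetric convex bodies, *Adv. Math.* 152 (2000).
14. O. Regev, N. Stephens-Davidowitz, A reverse Minkowski theorem, *Ann. of Math.* 199 (2024).
15. V. Reis, T. Rothvoss, The subspace flatness conjecture and faster integer programming, FOCS 2023.
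16. C. A. Rogers, Mean values over the space of lattices, *Acta Math.* 94 (1955).
17. W. M. Schmidt, Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height, *Duke Math. J.* 35 (1968).
18. C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.* 46 (1945).
19. J. L. Thunder, Higher-dimensional analogs of Hermite's constant, *Michigan Math. J.* 45 (1998).
20. J. Wang, F. Xue, The flatness and subspace flatness conjectures, arXiv:2612.28987.
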